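# ONE SKETCH FOR ALL SYMMETRIC ERROR GUARANTEES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform guarantee in Compressed Sensing bounds the recovery error of one matrix on every signal. We ask whether one matrix can offer every guarantee that any competing matrix offers. For guarantees that depend monotonically on the sorted magnitudes of the signal, the answer is yes, at a polylogarithmic cost in measurements. For signals of length $d$, we prove the following.

1. Up to a polylogarithmic factor in $n$, a single inequality decides which sequences of sorted magnitudes occur, approximately, in the kernel of *every* $n\times d$ matrix.
2. There is a 0–1 matrix with $n\operatorname{poly}(\log d,1/\varepsilon)$ rows each of whose kernel vectors has an $\varepsilon$-copy in the kernel of every $n$-row matrix. With a possibly inefficient decoder, it inherits all their monotone guarantees, in all symmetric norms, within a factor $2+O(\varepsilon)$.
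3. For $m$-term approximation with $m\le n$, a decoder running in time $\operatorname{poly}(n,\log d,1/\varepsilon)$ suffices. Given one integer parameter suited to the tail of the signal, its excess error is at most $O(\varepsilon)$ times the minimax error of any $n$-row scheme designed for that tail.

The resulting error bound can be polynomially smaller than the $\ell_2/\ell_1$ bound, and Gaussian matrices of comparable size do not attain it. A logarithmic overhead in measurements is necessary for a matrix that is near-optimal for all such guarantees.

## 1. Introduction

A sketch $\Psi f$ is often recorded before anyone knows what the signal $f\in\mathbb R^d$ looks like or how the error will be judged. The sketch of Gilbert, Strauss, Tropp and Vershynin [GSTV07] removes part of this difficulty. One matrix with $(m/\varepsilon^2)\operatorname{polylog}(d/\varepsilon)$ rows serves all signals, and their HHS Pursuit algorithm quickly finds an $m$-term estimate with

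$$\|f-\hat f\|_2\le\|f-f_m\|_2+\frac{2\varepsilon}{\sqrt m}\|f-f_m\|_1. \tag{1.1}$$

Here $f_m$, the *head*, keeps the $m$ largest entries of $f$, and $f-f_m$ is the *tail*.

That paper presents its guarantee as the strongest type available. The evidence is that replacing the $\ell_1$ norm of the tail by an $\ell_p$ norm, $1<p\le2$, requires polynomially many measurements in $d$ [CDD09]. This compares (1.1) with only one family of alternatives.

### 1.1. The question

A competitor might learn the sorted magnitudes of the tail, and the norm in which error is measured, and only then design a matrix. *Can a single sketch keep up with all such competitors? If so, what is its error bound?*

Write $x_i^*$ for the $i$th largest magnitude in $x$, with $x^*_i=0$ for $i>d$. Put

$$\|x\|_{(s)}=\|x_s\|_1,\qquad \nu_x(\lambda)=\#\{i:|x_i|>\lambda\}.$$

We say that $x$ *dominates* $z$ if $z^*\le x^*$ entrywise, or equivalently $\nu_z\le\nu_x$. A norm is *symmetric* if it is invariant under permutations and sign changes. Throughout, $d\ge2$, $0<\varepsilon<1$, logarithms are binary, and $C,c$ are positive absolute constants. Running times count arithmetic and word operations.

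### 1.2. Our results

The errors that a sketch cannot detect are its kernel vectors. We first determine which of them no sketch can avoid.

Call $z$ an **$\varepsilon$-copy** of $x$ if, for every $\lambda\ge0$,

$$\nu_z(\lambda)\le\nu_x(\lambda)\qquad\text{and}\qquad \nu_z\big((1-\varepsilon)\lambda\big)\ge(1-\varepsilon)\,\nu_x(\lambda).$$

Thus $x$ dominates $z$, and their sorted magnitudes agree up to relative error $\varepsilon$ in value and in rank. The **head distortion** of $x\neq0$ is

$$\Delta(x)=\max_{1\le s\le d}\frac{\sqrt s\,\|x_s\|_2}{\|x_s\|_1}.$$

The term $s=d$ is the usual distortion from the theory of Euclidean sections of $\ell_1^d$.

**Theorem 1.** *Let $x\ne0$ and $1\le n\le d$.*

*(a) If $\Delta(x)^2\le c\,(\varepsilon/\log d)^5\,d/n$, then the kernel of every $n\times d$ matrix contains an $\varepsilon$-copy of $x$.*

*(b) If the kernel of every $n\times d$ matrix contains a $\frac12$-copy of $x$, then $\Delta(x)^2\le C(d/n)\log^4d$.*

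A suitable hashing matrix has only unavoidable vectors in its kernel.

**Theorem 2.** *There is a random 0–1 matrix $\Psi$ with $O(n\varepsilon^{-5}\log^9d)$ rows that has the following property with probability at least $0.99$. For every $x\in\ker\Psi$ and every $n\times d$ matrix $A$, the kernel of $A$ contains an $\varepsilon$-copy of $x$.*

Call $G:\mathbb R^d\to[0,\infty]$ *monotone* if $G(g)\le G(f)$ whenever $f$ dominates $g$.

**Corollary 3.** *Let $\Psi$ have the property in Theorem 2.*

*(a) Suppose $\Psi f=\Psi g$, and let $A$ be any $n\times d$ matrix. There are signals $f',g'$, dominated by $f,g$ respectively, such that $Af'=Ag'$ and $f'-g'$ is an $\varepsilon$-copy of $f-g$.*

*(b) Let $G$ be monotone and let $\|\cdot\|$ be a symmetric norm. Suppose some $n$-row matrix and decoder achieve $\|f-\hat f\|\le G(f)$ for all $f$. Then $\Psi$, with a suitable decoder, achieves $\|f-\hat f\|\le2(1-\varepsilon)^{-2}G(f)$ for all $f$.*

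No convexity or homogeneity of $G$ is assumed. In particular, (b) covers all bounds by a symmetric norm of the tail, and minimax bounds over any class closed under domination. Part (a) also applies to losses that are not norms, such as the number of entries estimated badly. The decoder in (b) depends on $G$ and on the norm, and it need not be efficient.

For $m$-term approximation we give an explicit bound and a fast decoder. Fix a budget $N\le d$, put $\kappa=\lceil d/N\rceil$, and define

$$R_k(f)=\frac1{\sqrt k}\sum_{k<i\le k+k\kappa}f_i^*\qquad(1\le k\le N).$$

This is the usual quantity $\|f-f_k\|_1/\sqrt k$, except that it counts only about the largest $k/N$ fraction of the tail. For a symmetric norm, let $\beta_m$ be the largest norm of an $m$-sparse Euclidean unit vector. Thus $\beta_m=1$ for $\ell_2$ and $\ell_\infty$, and $\beta_m=\sqrt m$ for $\ell_1$.

**Theorem 4.** *There is a random 0–1 matrix $\Psi$ with $O(N\varepsilon^{-2}\log^4d)$ rows that has the following property with probability at least $0.99$. For all $f$ and all $1\le m\le k\le N$, the algorithm of Section 3, given $m$, $k$ and $\Psi f$, returns an $m$-sparse $\hat f$ such that*

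$$\|f-\hat f\|\le\|f-f_m\|+\varepsilon\beta_mR_k(f)$$

*in every symmetric norm simultaneously. It uses time $(N/\varepsilon^2)^2\operatorname{polylog}d$ and space $(N/\varepsilon^2)\operatorname{polylog}d$, including storage of $\Psi$.*

This bound is optimal for every tail. Let $\operatorname{opt}_n(f)$ be the minimax error, over all $n$-row matrices and all decoders, on the class

$$\{g:\ g_i^*\le f_i^*\text{ for all }i>m\}.$$

The competitor knows this class and the norm, has unlimited time, and may return a dense estimate.

**Theorem 5.** *Let $1\le m\le n$ and $N=\lceil Cn\log^6d\rceil\le d$. For every $f$ and every symmetric norm,*

$$\operatorname{opt}_n(f)\ge\tfrac14\beta_m\min_{m\le k\le N}R_k(f).$$

*Consequently, when run with a minimizing $k$, the algorithm of Theorem 4 uses $O(n\varepsilon^{-2}\log^{10}d)$ measurements and satisfies*

$$\|f-\hat f\|\le\|f-f_m\|+4\varepsilon\operatorname{opt}_n(f).$$

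The minimizing $k$ depends only on the sorted tail. It is an input to the decoder and does not affect the sketch. We do not infer it from the measurements.

### 1.3. Examples

With $k=m=N$, Theorem 4 gives (1.1), along with the $(1+\varepsilon)$ guarantee in $\ell_1$. Smaller values of $k$ can do much better. Take $d=N^2$ and $m=1$.

If all tail entries have magnitude one, then $R_N\approx N^{3/2}$, while $R_1=N$. This case is elementary, since a sum over a bucket of $d/N$ positions contains little noise.

Now enlarge $2N$ of the tail entries to $\sqrt N$. Then $R_k\asymp(N^{3/2}+kN)/\sqrt k$. Both extreme choices of $k$ give order $N^{3/2}$, but $k=\sqrt N$ gives order $N^{5/4}$. Thus the intermediate levels are needed.

### 1.4. Limits

On the class $\{f:f_2^*\le1\}$, Theorem 4 gives $\ell_\infty$ error at most $1+\lceil d/N\rceil$. When $d\ge CN^2$, a Gaussian matrix needs order $N^2$ rows to match this.

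**Proposition 6.** *Let $M\le cd$. With probability at least $0.9$, an $M\times d$ standard Gaussian matrix forces every decoder to make $\ell_\infty$ error at least $d/(10\sqrt M)$ on some $f$ with $f_2^*\le1$.*

We have not optimized the logarithmic factors above, but they cannot all be removed.

**Proposition 7.** *Let $d=n^2$ with $n\ge C$, and let $\Gamma\ge1$. Suppose that, on every class closed under domination, the minimax $\ell_\infty$ error of a fixed $M$-row matrix is at most $\Gamma$ times that of the best $n$-row matrix. Then $M\ge c\,\Gamma^{-2}n\log n$.*

### 1.5. Related work

The established uniform guarantees charge for an $\ell_p$ norm of the whole tail. They include the $\ell_2/\ell_1$ bound [CRT06, GSTV07], its $\ell_q/\ell_p$ relatives [CDD09, AGR16], the $\ell_1/\ell_1$ bound for expanders [BGIKS08, BIR08, GLPS17], and the $\ell_\infty/\ell_1$ bound [NNW14, LN18]. Each is monotone, so Corollary 3 applies to it. Some of these papers use fewer logarithmic factors or less time than we do. Our improvement is in the error guarantee.

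Lower bounds for convex classes are statements about Gelfand widths [Kas77, Glu83, GG84]. Recent work treats the dual widths of unconditional sets and of independent functions in symmetric spaces [MR24, AM26], and compares Gaussian with optimal sections of $\ell_p$-ellipsoids [HPS21]. A width records the largest norm of a kernel vector in a fixed body. Theorem 1 controls the entire sorted vector, which is what permits nonconvex classes and factors close to one. We know of no earlier result of this form. Distortion of whole kernel vectors is studied in [GLR10].

We borrow several tools. The range of row densities in our matrix, and the bit tests, come from the identification matrix of [GSTV07]. Our preprocessing is a crude version of Chaining Pursuit [GSTV06]. Collision counting and iterated median estimates follow [BGIKS08, BIR08]. Testing a projection on random signs is classical in width theory. Our rounding step is a coordinatewise form of Maurey's empirical method [Pis81], and we use the reweighting lemma of [CLM+15].

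### 1.6. Roadmap

Section 2 describes the matrix and Section 3 the algorithm. Section 4 derives the main results from Theorem 1(a) and two lemmas about the algorithm. Appendix A proves Theorem 1(a), Appendix B proves the lemmas, and Appendix C proves the limits.

## 2. The Measurements

### 2.1. The blocks

The matrix $\Psi_D$ depends on a power of four $D$. Put $\ell=10\lceil\log d\rceil$. If $d<512D\ell$, take the identity matrix, for which all our claims about kernels and recovery are immediate.

Otherwise, there is one block for each $r=1,2,4,\dots,\sqrt D$, with parameters

$$B_r=512D/r,\qquad T_r=16r\ell,\qquad\delta_r=1/(16r).$$

Block $r$ performs $T_r$ independent *trials*. Each trial hashes the $d$ positions uniformly into $B_r$ buckets, with $(3D/r^2+\ell)$-wise independence.

For each bucket we record the sum of its signal entries. For each bit, we also record the sum over positions in the bucket that have that bit set. Comparing the two halves of the bucket, bit by bit, identifies any entry whose magnitude exceeds the $\ell_1$ norm of the other entries in its bucket.

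In total, $\Psi_D$ has $O(D\log^3d)$ rows.

### 2.2. The properties we need

Place the elements of a set $S$ in some order. A *repeat* is a pair (element, trial) in which the element lands in a bucket already occupied by an earlier element. The number of repeats does not depend on the order.

**Lemma 8.** *With probability at least $0.99$, every block satisfies:*

*(H1) Every bucket contains at most $4d/B_r$ positions.*

*(H2) Every set $S$ with $|S|\le3D/r^2$ has at most $\delta_rT_r|S|$ repeats.*

*Proof.* The size $X$ of a bucket has mean $\mu=d/B_r\ge\ell$, and $\mathbb E\binom X\ell\le\mu^\ell/\ell!$. If $X\ge4\mu$, then $\binom X\ell\ge(3\mu)^\ell/\ell!$. This event therefore has probability at most $3^{-\ell}$. There are $O(d\log d)$ buckets in all.

For $|S|=u\le 3D/r^2$, each placement is a repeat with conditional probability at most $u/B_r\le3\delta_r/32$. Hence (H2) fails for $S$ with probability at most $(3e/32)^{\delta_rT_ru}\le2^{-\ell u}$. Take a union bound over at most $d^u$ sets of each size and over the blocks. ∎

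We assume (H1) and (H2) from now on. By (H2), at most $2\delta_rT_r|S|$ pairs (element of $S$, trial) share their bucket with another element of $S$.

### 2.3. Storage and encoding

Each hash function is given by a random polynomial over a field of size $2^{\lceil\log d\rceil}$. Storing all of them takes $D\operatorname{polylog}d$ words. One column of $\Psi_D$ can be generated in time $D\operatorname{polylog}d$.

## 3. The Algorithm

### 3.1. Estimates from one block

Given the sketch of a residual $\rho$, the routine $\mathrm{Block}_r(\rho)$ applies the bit tests to every bucket of block $r$. It lists the positions returned more than $T_r/2$ times; there are at most $2B_r$ of them. It estimates each listed entry by a median of its $T_r$ bucket sums, and every other entry by zero.

### 3.2. Merging the blocks

Let $K\le D$ be a power of four. For $t=1,4,16,\dots,K$, put $b^t=\mathrm{Block}_{\sqrt{K/t}}(\rho)$. As $t$ grows, $b^t$ becomes more accurate on most entries but has more exceptions. We keep the corrections and discard their largest entries. With $h^t=b^{4t}-b^t$, define

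$$\mathrm{Merge}_K(\rho)=b^1+\sum_{t=1,4,\dots,K/4}\big(h^t-(h^t)_{5t}\big).$$

### 3.3. The iteration

Put $\zeta=\lceil C\varepsilon^{-2}\log d\rceil$. Use $\Psi=\Psi_D$, where $D$ is the power of four in $[4N\zeta,16N\zeta)$.

```
Inputs:  m, k, the sketch of f
Output:  an m-sparse estimate

K <- the power of four in [k*zeta, 4*k*zeta);   a <- 0
Repeat log(2D) times:         a <- a + Block_1(f - a)
Repeat O(log^2 d) times:      a <- (a + Merge_K(f - a))_k
Return (a + Merge_K(f - a))_m
```

The sketch of $f-a$ is obtained by encoding $a$ and subtracting. Every intermediate estimate has $O(D\log d)$ nonzero entries. Section 2.3 therefore gives time $D^2\operatorname{polylog}d$ and space $D\operatorname{polylog}d$.

## 4. Top-Level Analysis

Appendix B establishes two facts about the estimates.

**Lemma 9.** *For every $\rho$ and $1\le t\le D$, we have $(\rho-\mathrm{Block}_1(\rho))_t^*\le d\,\rho_{2t}^*$.*

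**Lemma 10.** *Let $K\le D$ be a power of four and let $s\ge Kd/D$ be an integer. For every $\rho$,*

$$(\rho-\mathrm{Merge}_K(\rho))_i^*\le\frac{14\,\|\rho\|_{(s)}}{\sqrt{Ki}}\qquad(1\le i\le K).$$

We also use a standard fact about weak majorization [MO79]. If $\|v\|_{(s)}\le\|u\|_{(s)}$ for all $s$, then $v$ is a convex combination of signed permutations of $u$. Since $\|x\|_{(s)}=\int_0^\infty\min\{\nu_x(\lambda),s\}\,d\lambda$, it follows that every $\varepsilon$-copy $z$ of $x$ satisfies

$$(1-\varepsilon)^2\|x\|\le\|z\|\le\|x\| \tag{4.1}$$

in every symmetric norm.

### 4.1. The kernel

**Lemma 11.** *Every nonzero $x\in\ker\Psi_D$ satisfies $\Delta(x)^2\le C(d/D)\log d$.*

*Proof.* Put $\kappa_0=\lceil d/D\rceil\le2d/D$. For $s<\kappa_0$, the ratio defining $\Delta(x)$ is at most $\sqrt s\le\sqrt{\kappa_0}$.

Otherwise, let $K$ be the largest power of four not exceeding $s/\kappa_0$. The sketch of $x$ is zero, so $\mathrm{Merge}_K(x)=0$. Lemma 10 gives

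$$\|x_K\|_2^2\le196(1+\ln d)\|x\|_{(s)}^2/K.$$

Moreover, $\|x_s-x_K\|_2^2\le x_K^*\|x\|_{(s)}\le\|x\|_{(s)}^2/K$. Finally, $K>s/(4\kappa_0)$. ∎

*Proof of Theorem 2.* Take $D$ of order $n\varepsilon^{-5}\log^6d$, with a large enough constant. By Lemma 11, Theorem 1(a) applies to every nonzero vector in $\ker\Psi_D$. ∎

*Proof of Theorem 1(b).* If $n\le C\log^3d$, use $\Delta(x)^2\le d$. Otherwise, some $\Psi_D$ with $D\ge cn/\log^3d$ has at most $n$ rows. Let $z$ be a $\frac12$-copy of $x$ in its kernel. Applying (4.1) to the norms $v\mapsto\|v_s\|_2$ and $v\mapsto\|v_s\|_1$ gives $\Delta(x)\le4\Delta(z)$. Now use Lemma 11. ∎

*Proof of Corollary 3.* Let $z\in\ker A$ be an $\varepsilon$-copy of $f-g$. Domination gives $z=\Theta\Pi(f-g)$ for a permutation matrix $\Pi$ and a diagonal matrix $\Theta$ with entries in $[-1,1]$. Set $f'=\Theta\Pi f$ and $g'=\Theta\Pi g$. This proves (a).

For (b), let $A$ be the competing matrix. Its decoder gives the same answer on $f'$ and $g'$. By (4.1),

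$$(1-\varepsilon)^2\|f-g\|\le\|f'-g'\|\le G(f)+G(g).$$

Fix a sketch value. For each signal $f$ with that sketch and $G(f)<\infty$, consider the closed ball about $f$ of radius $2(1-\varepsilon)^{-2}G(f)$. Any finitely many of these balls contain the center with the smallest value of $G$. By compactness, they all have a common point. Return that point. ∎

### 4.2. Recovery

*Proof of Theorem 4.* Put $s=k\kappa$ and $\tau=\|f-f_k\|_{(s)}=\sqrt k\,R_k(f)$. Our parameters satisfy $K\le D$ and $s\ge Kd/D$.

Apply Lemma 9 with $t=D,D/2,\dots,1$. After the first loop,

$$\|f-a\|_\infty\le d^{\log(2D)}f_{2D}^*,\qquad\text{so}\qquad\|f-a\|_{(s)}\le2^{O(\log^2d)}\tau.$$

Consider a step of the second loop, and write $y=a+\mathrm{Merge}_K(f-a)$. Lemma 10 yields

$$\|f-y\|_{(2k)}\le40\,\zeta^{-1/2}\|f-a\|_{(s)}.$$

Let $H$ be the union of the index sets of the heads $f_k$ and $y_k$. Since $y_k$ is a best $k$-term approximation of $y|_H$,

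$$\|f_k-y_k\|_1\le2\|y|_H-f_k\|_1\le2\|f-y\|_{(2k)}+2\tau.$$

For $\zeta\ge160^2$, it follows that $\|f-y_k\|_{(s)}\le\frac12\|f-a\|_{(s)}+3\tau$. The second loop therefore ends with $\|f-a\|_{(s)}\le7\tau$.

For the final vector $y$, Lemma 10 now gives

$$\|(f-y)_{2m}\|_2\le98\,\tau\sqrt{(1+\ln d)/K}\le\tfrac14\varepsilon R_k(f).$$

Redefine $H$ using the heads $f_m$ and $y_m$. Let $g$ equal $y$ on $H$ and $f$ elsewhere. The vector $g-f_m$ dominates $g-y_m$: they agree outside $H$, and on $H$ the second removes the $m$ largest entries of $y$. Hence

$$\|f-y_m\|\le\|f-g\|+\|g-f_m\|\le\|f-f_m\|+2\|f-g\|.$$

The vector $f-g$ is the restriction of $f-y$ to at most $2m$ positions. Thus $\|f-g\|\le2\beta_m\|(f-y)_{2m}\|_2$, which completes the proof. ∎

### 4.3. Optimality for every tail

*Proof of Theorem 5.* Let $R=\min_{m\le k\le N}R_k(f)$, and assume $R>0$. Define a nonincreasing vector by

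$$x_i=R/\sqrt i\quad(i\le m),\qquad x_i=\min\{f_i^*,R/\sqrt i\}\quad(i>m).$$

It belongs to the class defining $\operatorname{opt}_n(f)$. It dominates every $m$-sparse vector of Euclidean norm $R$, so $\|x\|\ge\beta_mR$. Also $\|x\|_2^2\le R^2(1+\ln d)$.

We bound $\Delta(x)$. Indices $s<\kappa$ contribute at most $\sqrt\kappa$. For $\kappa\le s\le d$, put $k=\lfloor s/\kappa\rfloor\le N$. We claim that

$$\|x\|_{(2s)}\ge R\sqrt k.$$

If $k\le m$, the first $k$ entries suffice. Otherwise, consider the indices $k<i\le\min\{d,k+k\kappa\}$, all of which are at most $2s$. If one of them has $x_i=R/\sqrt i$, then $\|x\|_{(i)}\ge R\sqrt i$. If none does, these entries sum to $\sqrt k\,R_k(f)\ge R\sqrt k$. The claim follows.

Thus $\|x\|_{(s)}\ge R\sqrt k/2$. Since $s<2k\kappa$, we obtain $\Delta(x)^2\le8\kappa(1+\ln d)$.

By the choice of $N$ and Theorem 1(a), the kernel of any $n$-row matrix contains a $\frac12$-copy $z$ of $x$. Both $z$ and $-z$ belong to the class, and both have sketch zero. On one of them the error is at least $\|z\|\ge\beta_mR/4$. ∎

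## Appendix A. Building a Copy

We prove Theorem 1(a). The plan is to delete a small fraction of the entries of $x$ and give the others random signs. We then cancel the resulting sketch with a correction small enough to fit in place of the deleted entries.

Orthogonal projection supplies a correction with small partial sums, but we need entrywise domination. Random rounding restores domination and leaves a new error to project. The errors shrink geometrically.

### A.1. Setup

Write $\Delta=\Delta(x)\ge1$, and put

$$q=\lceil2/\varepsilon\rceil,\quad L=\lceil\log(2d)\rceil,\quad Q=(6L+1)q,\quad\alpha=qn/d,$$

$$s_0=\lceil4\Delta^2\rceil,\qquad\gamma=12\,Q\Delta\sqrt\alpha\,L^{3/2}.$$

For a small enough constant $c$, the hypothesis ensures that

$$\gamma\le\frac1{56q}\qquad\text{and}\qquad Qs_0\le d. \tag{A.1}$$

**Fact 12** ([CLM+15, Lemma 1]). *For every $n\times d$ matrix $A$ and $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $n/\alpha$ of them different from one, such that the orthogonal projector $P$ onto the row space of $AW$ has $P_{jj}\le\alpha$ for all $j$.*

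Fix such $W$ and $P$. Write $v\equiv v'$ when $AWv=AWv'$, so that $v\equiv Pv$.

Delete the entries of $x^*$ with ranks $q,2q,3q,\dots$. The remaining $d-\lfloor d/q\rfloor$ entries can be placed in positions where $W_{jj}=1$. Call the resulting vector $x'$. Then

$$Wx'=x',\qquad\nu_{x'}=\nu_x-\lfloor\nu_x/q\rfloor.$$

Define $u\in\mathbb R^d$ by $u_i=x^*_{Qi}$, so that $\nu_u=\lfloor\nu_x/Q\rfloor$. Abbreviate $F(s)=\|x\|_{(s)}$ and $U(s)=\|u\|_{(s)}$.

**Lemma 13.** *For $s\ge s_0$, we have $U(s)\ge F(Qs)/(2Q)$. Moreover, $\Delta(u)\le2\sqrt Q\,\Delta$.*

*Proof.* We have

$$F(Q)\le\sqrt Q\,\|x_{Qs_0}\|_2\le\Delta F(Qs_0)/\sqrt{s_0}\le F(Qs_0)/2.$$

Monotonicity of $x^*$ gives $QU(s)\ge F(Qs)-F(Q)$. This proves the first claim and shows that $u\ne0$.

For $s<s_0$, the ratio defining $\Delta(u)$ is at most $\sqrt s\le2\Delta$. For $s_0\le s\le d$,

$$\|u_s\|_2\le\frac{\|x_{Qs}\|_2}{\sqrt Q}\le\frac{\Delta F(Qs)}{\sqrt{Q\min\{Qs,d\}}}\le\frac{2\sqrt Q\,\Delta\,U(s)}{\sqrt s}.\qquad∎$$

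### A.2. Projection

Introduce the norm

$$\|w\|_{[u]}=\max_{1\le s\le d}\frac{\|w\|_{(s)}}{U(s)}.$$

Its unit ball is the convex hull of the signed permutations of $u$. Let $\sigma$ be a vector of independent random signs, and let $\circ$ denote the entrywise product.

**Lemma 14.** *We have $\mathbb E\|P(\sigma\circ x')\|_{[u]}\le\gamma$. For every $v$, we have $\mathbb E\|P(\sigma\circ v)\|_{[u]}\le\gamma\|v\|_{[u]}$.*

*Proof.* Split any vector $v$ into its head $v_p$ and the rest. The head satisfies

$$\mathbb E\|P(\sigma\circ v_p)\|_2^2\le\alpha\|v_p\|_2^2,\qquad\|P(\sigma\circ v_p)\|_\infty\le\alpha\|v_p\|_1,$$

because $|P_{ij}|\le\alpha$. Each coordinate of $P(\sigma\circ(v-v_p))$ is a sum of independent signs with variance at most $(v_p^*)^2\sum_jP_{ij}^2\le\alpha(v_p^*)^2$. The expected maximum of their magnitudes is therefore at most $v_p^*\sqrt{2\alpha L}$. Thus

$$\mathbb E\|P(\sigma\circ v)\|_{(s)}\le\min\big\{\sqrt{\alpha s}\,\|v_p\|_2,\ \alpha s\|v_p\|_1\big\}+s\,v_p^*\sqrt{2\alpha L}. \tag{A.2}$$

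We apply this in three cases.

- If $v$ is a signed permutation of $u$, take $p=s$. By Lemma 13, the bound is at most $(2\Delta\sqrt{Q\alpha}+\sqrt{2\alpha L})\,U(s)$.
- If $v=x'$ and $s\ge s_0$, take $p=s$. The bound is at most $(\Delta\sqrt\alpha+\sqrt{2\alpha L})F(s)$, and $F(s)\le2QU(s)$.
- If $v=x'$ and $s<s_0$, take $p=s_0$. The bound is at most $(\alpha s_0+\sqrt{2\alpha L})(s/s_0)F(s_0)$. Here $\alpha s_0\le5\alpha\Delta^2\le\Delta\sqrt\alpha$ by (A.1). Also $(s/s_0)F(s_0)\le2Q(s/s_0)U(s_0)\le2QU(s)$.

In each case, (A.2) is at most $6Q\Delta\sqrt{\alpha L}\,U(s)$.

Restricting the maximum in $\|\cdot\|_{[u]}$ to powers of two loses at most a factor of two. Summing over those at most $L$ values gives the bound $\gamma$. Convexity and homogeneity extend it from signed permutations of $u$ to all $v$. ∎

### A.3. Rounding

**Lemma 15.** *If $\|w\|_{[u]}\le\theta$ with $\theta>0$, there is a vector $\tilde w$ such that*

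$$\nu_{\tilde w}(\theta\lambda)\le6\,\nu_u(\lambda)\quad\text{for all }\lambda\ge0,\qquad\|P(w-\tilde w)\|_{[u]}\le\theta/2.$$

*Proof.* Scale so that $\theta=1$. There are a random permutation $\pi$ and random signs $\xi_j$ such that $w_j=\mathbb E[\xi_ju_{\pi(j)}]$. Draw pairs $(\tilde\xi_j,I_j)$ independently for the different $j$, each with the same law as $(\xi_j,\pi(j))$. Put $\tilde w_j=\tilde\xi_ju_{I_j}$. Then $\tilde w$ has independent coordinates and mean $w$.

The count $M_i=\#\{j:I_j\le i\}$ is a sum of independent indicators with mean $i$. Let $Y=\max_iM_i/i$, which is at least one. For $a\ge6$, Chernoff's bound gives

$$\mathbb P\{Y>a\}\le\sum_{i\ge1}(e/a)^{ai}\le2(e/a)^a.$$

Hence $\mathbb P\{Y>6\}<0.02$ and $\mathbb EY\le7$.

We always have $\nu_{\tilde w}\le Y\nu_u$, and therefore $\|\tilde w\|_{[u]}\le Y$. Symmetrization [LT91], Lemma 14 and (A.1) give

$$\mathbb E\|P(w-\tilde w)\|_{[u]}\le2\,\mathbb E\|P(\sigma\circ\tilde w)\|_{[u]}\le14\gamma\le\tfrac14.$$

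By Markov's inequality, both conclusions hold with positive probability. ∎

### A.4. The correction

Fix signs $\sigma$ for which $w^0=P(\sigma\circ x')$ satisfies $\|w^0\|_{[u]}\le\gamma$. For $j=0,\dots,L-1$, apply Lemma 15 to $w^j$ with $\theta=2^{-j}\gamma$, and put $w^{j+1}=P(w^j-\tilde w^j)$. Then

$$\sigma\circ x'\equiv\tilde w^0+\dots+\tilde w^{L-1}+w^L,\qquad\|w^L\|_1\le\frac{\gamma\|u\|_1}{2d}.$$

A basic solution of the $\ell_1$ minimization problem gives a vector $\tilde w^L\equiv w^L$ with at most $n$ nonzero entries and no larger $\ell_1$ norm. Lemma 13 and (A.1) imply

$$U(n)\le\sqrt n\,\|u\|_2\le\Delta(u)\sqrt{n/d}\,\|u\|_1\le\|u\|_1/2.$$

So $u_n\ge\|u\|_1/(2d)$, and $\gamma u$ dominates $\tilde w^L$.

Set $w=\sum_{j=0}^L\tilde w^j\equiv\sigma\circ x'$. The thresholds $2^{-j}\gamma\lambda$ for $j<L$, together with $\gamma\lambda$ for the last term, sum to at most $3\gamma\lambda\le\lambda/q$. Consequently,

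$$\nu_w(\lambda/q)\le(6L+1)\,\nu_u(\lambda)\le\lfloor\nu_x(\lambda)/q\rfloor.$$

The vector $y=W(\sigma\circ x'-w)=\sigma\circ x'-Ww$ lies in $\ker A$. Since $W$ does not increase magnitudes,

$$\nu_y\big((1+1/q)\lambda\big)\le\nu_{x'}(\lambda)+\nu_w(\lambda/q)\le\nu_x(\lambda),$$

$$\nu_y\big((1-1/q)\lambda\big)\ge\nu_{x'}(\lambda)-\nu_w(\lambda/q)\ge(1-2/q)\,\nu_x(\lambda).$$

As $2/q\le\varepsilon$, the vector $z=y/(1+1/q)$ is an $\varepsilon$-copy of $x$. This proves Theorem 1(a). ∎

## Appendix B. Estimation, in Detail

Fix a block, and drop the subscript $r$ from $B,T,\delta$. Call a pair (position $i$, trial) *noisy at level $\lambda$* if the other entries of $\rho$ in the bucket of $i$ have $\ell_1$ norm greater than $\lambda$. Call $i$ *bad* if at least $T/2$ of its pairs are noisy.

If $i$ is not bad, then $\mathrm{Block}_r$ estimates $\rho_i$ within $\lambda$. Indeed, the median is within $\lambda$ if $i$ is listed, and $i$ is listed whenever $|\rho_i|>\lambda$. It therefore suffices to count bad positions.

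*Proof of Lemma 9.* Take $r=1$ and $\lambda=d\rho^*_{2t}$. Let $H$ index the $2t$ largest entries. Suppose $S$ is a set of $t$ bad positions. Every noisy pair shares its bucket with another element of $H$. Applying (H2) to $S\cup H$ bounds the number of noisy pairs from $S$ by $2\delta T\cdot3t=3tT/8$. But there are at least $tT/2$, a contradiction. ∎

**Lemma 16.** *Let $K$ and $s$ be as in Lemma 10, and let $t\le K$ be a power of four. In block $r=\sqrt{K/t}$, fewer than $t$ positions are bad at level $\lambda_t=\|\rho\|_{(s)}/\sqrt{Kt}$.*

*Proof.* Assume $\rho\ne0$, and write $\lambda=\lambda_t=\|\rho\|_{(s)}/(rt)$. Suppose $S$ is a set of $t$ bad positions. For $j\notin S$, let $\omega_j$ count the trials in which $j$ shares a bucket with $S$.

By (H2), at least $(\frac12-2\delta)tT$ noisy pairs from $S$ have no other element of $S$ in their bucket. These pairs occupy distinct buckets. Truncating magnitudes at $\lambda$ leaves noise at least $\lambda$ in each of them. Therefore

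$$(\tfrac12-2\delta)\,tT\lambda\le\sum_{j\notin S}\omega_j\min\{|\rho_j|,\lambda\}. \tag{B.1}$$

Let $J$ consist of the $t$ positions outside $S$ with the largest $\omega_j$. Apply (H2) to $S\cup J$, listing $S$ first. This gives $\sum_{j\in J}\omega_j\le2\delta tT$. Thus $J$ contributes at most $2\delta tT\lambda$ to (B.1), and every remaining weight is at most $2\delta T$.

By (H1),

$$\frac1{2\delta T}\sum_j\omega_j\le\frac{2td}{\delta B}=\frac{Kd}{16D}\le s.$$

Weights in $[0,1]$ with sum at most $s$ collect at most $\|\rho\|_{(s)}$. The remaining positions therefore contribute at most $2\delta T\|\rho\|_{(s)}=tT\lambda/8$.

We conclude that $\frac12-4\delta\le\frac18$, which contradicts $\delta\le\frac1{16}$. ∎

*Proof of Lemma 10.* By Lemma 16, at most $t-1$ entries of $\rho-b^t$ exceed $\lambda_t$ in magnitude. Hence fewer than $5t$ entries of $h^t$ exceed $\frac32\lambda_t$ in magnitude, and

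$$\|h^t-(h^t)_{5t}\|_\infty\le\tfrac32\lambda_t.$$

Let $b=\mathrm{Merge}_K(\rho)$. Summing over powers of four,

$$b-b^t=-\sum_{t'<t}(h^{t'})_{5t'}+\sum_{t\le t'<K}\big(h^{t'}-(h^{t'})_{5t'}\big).$$

The first sum has at most $5(t-1)/3$ nonzero entries. The second has $\ell_\infty$ norm at most $3\lambda_t$. So at most $3(t-1)$ entries of $\rho-b$ exceed $4\lambda_t$ in magnitude.

Given $i\le K$, choose the largest power of four $t$ with $3(t-1)<i$. Then $i/12<t\le i$, and

$$(\rho-b)_i^*\le4\lambda_t\le14\|\rho\|_{(s)}/\sqrt{Ki}.\qquad∎$$

## Appendix C. Proofs of the Limits

*Proof of Proposition 6.* Let $a$ be the first column of the matrix, and let $A'$ consist of the others. Symmetrization and contraction [LT91] give

$$\mathbb E\sup_{\|y\|_2=1}\Big|\,\|A'^{\mathsf T}y\|_1-(d-1)\sqrt{2/\pi}\,\Big|\le4\sqrt{dM}.$$

By Markov's inequality, with probability at least $0.9$ we have both $\|a\|_2\le5\sqrt M$ and $\|A'^{\mathsf T}y\|_1\ge(d/2)\|y\|_2$ for all $y$.

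The second condition says that $A'[-1,1]^{d-1}$ contains the Euclidean ball of radius $d/2$. The kernel therefore contains a vector $x=(d/(10\sqrt M),v)$ with $\|v\|_\infty\le1$. The decoder cannot distinguish $x$ from $-x$. ∎

*Proof of Proposition 7.* For each power of two $r$ with $16\le r\le\sqrt n/2$, consider the class

$$\mathcal F_r=\Big\{a+g+h:\ a\text{ is 1-sparse},\ \|g\|_\infty\le\frac n{rd},\ \|h\|_1\le r\Big\}.$$

It is closed under domination. Let $J\ge c\log n$ be the number of these classes.

We first show that $n$ rows achieve error at most $20$ on $\mathcal F_r$, using the standard Reed–Solomon construction (see [NNW14]). Choose a prime $p\in[n/(2r),n/r]$, so that $p\ge r$ and $p^4\ge d$. Label the positions by distinct polynomials of degree at most three over $\mathbb F_p$, using whole cosets of the constants and at most one partial coset. For each of $r$ evaluation points, hash positions by their values and record the bucket sums. This uses $rp\le n$ rows.

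The average $y$ of the $r$ rows containing position $i$ satisfies

$$y_i=1,\qquad0\le y_j\le3/r\ \ (j\ne i),\qquad\|y\|_1\le\lceil d/p\rceil\le3rd/n.$$

Let $x\in\mathcal F_r-\mathcal F_r$ lie in the kernel, and let $i$ index its largest magnitude. From $\langle y,x\rangle=0$ we get $|x_i|\le(6/r)|x_i|+6+6$. Thus $\|x\|_\infty\le20$, and returning any consistent member of $\mathcal F_r$ achieves the claimed error.

Now let $\Psi$ be the given $M$-row matrix. Every $x\in\mathcal F_r\cap\ker\Psi$ must have $\|x\|_\infty\le20\Gamma$. Let $P$ project orthogonally onto the row space of $\Psi$, and choose $i$ with $P_{ii}\le M/d$. By Hahn–Banach, the row space contains a vector $e_i+y^r$ with $y^r_i=0$ and

$$\frac n{rd}\|y^r\|_1+r\|y^r\|_\infty\le20\Gamma.$$

For $r\le r'$, it follows that $|\langle y^r,y^{r'}\rangle|\le400\,\Gamma^2(d/n)(r/r')$. The average $\bar y$ of these $J$ vectors therefore has $\|\bar y\|_2^2\le1200\,\Gamma^2d/(nJ)$. Finally,

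$$1=\langle Pe_i,\,e_i+\bar y\rangle^2\le\frac Md\Big(1+\frac{1200\,\Gamma^2d}{nJ}\Big).$$

Hence $M\ge\min\{d/2,\ nJ/(2400\,\Gamma^2)\}\ge c\,\Gamma^{-2}n\log n$. ∎
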